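# Optimal Byzantine-Robust Distributed Learning with Compressed Communication via Variance Reduction and Learned Pair Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization with $n$ workers that hold heterogeneous data and send $\alpha$-contractive compressed messages, while $B<n/2$ of them are Byzantine. Byz-VR-DM21 (Li, Liu and Yi, 2026) finds an $\varepsilon$-stationary point in $\mathcal O(\sigma\varepsilon^{-3})$ rounds, where $\sigma^2$ is the gradient variance. This bound does not improve with $n$. We propose Byz-LW-SP21, in which the server learns weights on pairs of workers and rolls back the epochs that fail a test. When $B/n$ is bounded away from $1/2$, it needs

$$\mathcal O\Big(\frac{\sigma}{n\varepsilon^{3}}+\frac{(B+1)\sigma^2}{n\varepsilon^2}+\frac1{\alpha\varepsilon^2}\Big)$$

rounds with at most one sample each, and only $\mathcal O(\alpha^{-1}\varepsilon^{-2})$ of these rounds carry a message. Variance reduction therefore keeps its full $n$-fold speedup against a constant fraction of attackers, and robustness and compression each cost one additive term. Under mean-square smoothness, the first two terms are necessary for every algorithm. The third is necessary for zero-respecting algorithms whose query points are chosen by the server. The attainable accuracy depends on the largest eigenvalue of the covariance of the honest gradients instead of its trace.

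## 1 Introduction

The purpose of training on many machines is to divide the sampling work among them. In federated and edge systems, however, the server cannot vouch for every participant. Some workers may be *Byzantine*: they see the whole computation, coordinate with each other, and send whatever they like.

The usual defense replaces the average by a robust rule, such as the trimmed mean (Yin et al., 2018). The squared error of such a rule is at most a coefficient $\kappa\ge B/(n-2B)$ times the spread of the honest messages (Allouah et al., 2023a). That spread contains the sampling noise of a single worker, which does not shrink as workers are added. When $B/n$ is constant, the resulting bounds are no better than those for one machine.

Bandwidth is a second constraint. Biased compressors such as $\mathrm{Top}_k$ shorten the messages, and error feedback corrects their bias over time (Richtárik et al., 2021). Compression errors also enlarge the spread of the honest messages, so the two difficulties interact.

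Gorbunov et al. (2023) and Rammal et al. (2024) treat both difficulties using full local gradients. Liu et al. (2026) allow stochastic gradients. The closest work to ours is Li, Liu and Yi (2026). Their Byz-DM21 has leading term $\sigma^2/\varepsilon^4$, and their Byz-VR-DM21 has leading term $\sigma/\varepsilon^3$. Both send a message after every sample. Without attackers, the leading term $\sigma/(n\varepsilon^3)$ is attainable under compression (Tyurin and Richtárik, 2023; Fatkhullin et al., 2023). We show that it remains attainable with attackers. Our contributions are as follows.

- We first give Byz-SP21, which works with any $(B,\kappa)$-robust rule over the same accuracy range as Byz-VR-DM21. It improves the leading term from $(\kappa+1)\sigma/\varepsilon^3$ to $(\kappa+1/n)\sigma/\varepsilon^3$, and the number of messages from order $\varepsilon^{-3}$ to order $\varepsilon^{-2}$ (Theorem 3.1).
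- Our main result, Theorem 4.1, concerns Byz-LW-SP21, whose leading term is $\sigma/(n\varepsilon^3)$. For bounded $\kappa$ this improves Theorem 4.1 of Li et al. by a factor of $n$. It also removes their three mixed compression–noise terms and weakens their individual smoothness assumption.
- The neighborhood of Byz-LW-SP21 is governed by a spectral heterogeneity $\zeta_{\rm op}^2\le\zeta^2$. The ratio $\zeta^2/\zeta^2_{\rm op}$ can be of order $\min\{n,d\}$.
- We give lower bounds that match all three terms, with no logarithmic gap (Section 5).

**Table 1.** Leading noise term in the number of rounds $T$, number of messages $M$ per worker, and attainable $\varepsilon^2$. Smoothness constants, the initial gap and powers of $1+\kappa$ are omitted. $K$ is the number of retained epochs.

| Method | $T$ | $M$ | Accuracy |
|---|---|---|---|
| Byz-EF21-SGDM (Liu et al., 2026) | $(\kappa+\frac1n)\sigma^2/\varepsilon^4$ | $T$ | $\kappa\zeta^2$ |
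| Byz-DM21 (Li et al., 2026) | $\sigma^2/\varepsilon^4$ | $T$ | $\kappa\zeta^2$ |
| Byz-VR-DM21 (Li et al., 2026) | $\sigma/\varepsilon^3$ | $T$ | $\kappa\zeta^2$ |
| Byz-SP21 (Theorem 3.1) | $(\kappa+\frac1n)\sigma/\varepsilon^3$ | $1/(\alpha\varepsilon^2)$ | $\kappa\zeta^2$ |
| **Byz-LW-SP21 (Theorem 4.1)** | $\sigma/(n\varepsilon^3)$ | $1/(\alpha\varepsilon^2)$ | $\kappa\max\{\zeta_{\rm op}^2,\zeta^2/K\}$ |
| Lower bounds (Section 5) | $\sigma/(n\varepsilon^3)$ | $1/(\alpha\varepsilon^2)$ | – |

## 2 Preliminaries

The workers $[n]=\mathcal G\cup\mathcal B$ consist of $G$ honest and $B<n/2$ Byzantine ones. The partition is fixed, and the server knows only its sizes. Byzantine workers know the problem and everything that has happened so far, including the current honest samples and messages. They do not know future randomness. Starting from $x_0$, we consider

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x)\Big\}$$

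and seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

In one *round* the server may broadcast. Each honest worker draws at most one independent sample $\xi$, evaluates its oracle $\nabla f_i(\cdot,\xi)$ at no more than two points, and sends at most one message. An iteration of Byz-VR-DM21 is one round. We write $T$ for the number of rounds and $M$ for the number of rounds in which workers send a message.

**Assumption 2.1 (Smoothness).** The function $f$ is $L$-smooth, $f(x_0)-\inf f\le\Delta$, and $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\widetilde L^2\|x-y\|^2$ for all $x,y$.

**Assumption 2.2 (Heterogeneity).** Let $h_i(x)=\nabla f_i(x)-\nabla f(x)$. For all $x$ and all $u\in\mathbb R^{\mathcal G}$,

$$\frac1G\sum_{i\in\mathcal G}\|h_i(x)\|^2\le\zeta^2,\qquad \Big\|\sum_{i\in\mathcal G}u_ih_i(x)\Big\|^2\le G\zeta_{\rm op}^2\|u\|^2 .$$

By Cauchy–Schwarz, the first inequality implies the second with $\zeta_{\rm op}=\zeta$.

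**Assumption 2.3 (Noise).** The noise $\nu_i(x,\xi)=\nabla f_i(x,\xi)-\nabla f_i(x)$ has mean zero. There are $\sigma>0$ and $\ell\in(0,\infty]$ such that, for all $x\neq y$,

$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|\nu_i(x,\xi)\|^2\le\sigma^2,\qquad \frac1G\sum_{i\in\mathcal G}\mathbb E\|\nu_i(x,\xi)-\nu_i(y,\xi)\|^2\le\ell^2\|x-y\|^2 .$$

For Byz-VR-DM21, Li et al. assume that every $\nabla f_i(\cdot,\xi)$ is $\ell_i$-Lipschitz. One may then take $L=\widetilde L=\ell=\widetilde\ell$, where $\widetilde\ell^2=G^{-1}\sum_{i\in\mathcal G}\ell_i^2$. The setting of Byz-DM21 is $\ell=\infty$.

**Definition 2.4 ($(B,\kappa)$-robustness; Allouah et al., 2023a).** A rule $F$ is $(B,\kappa)$-robust if, for all vectors $g_1,\dots,g_n$ and every set $S$ of size $G$ with mean $\bar g_S$,

$$\|F(g_1,\dots,g_n)-\bar g_S\|^2\le\frac\kappa G\sum_{i\in S}\|g_i-\bar g_S\|^2 .$$

Allouah et al. (2023a) prove that every such rule has $\kappa\ge B/(n-2B)$. They also prove that the coordinate-wise trimmed mean (CWTM) qualifies with $\kappa=\frac{6B}{n-2B}\big(1+\frac B{n-2B}\big)$. We fix a $(B,\kappa)$-robust rule $F$ and put $\chi=1+\kappa$, so that

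$$B/G\le\kappa,\qquad G/(G-B)\le\chi. \tag{1}$$

**Definition 2.5 (Contractive compressors).** A possibly random map $\mathcal C$ is $\alpha$-contractive, with $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Its randomness is fresh in each round and may be shared between workers.

Since $\|\nabla f(x_0)\|^2\le2L\Delta$, we assume $\varepsilon^2\le 2L\Delta$ throughout. Our bounds use the quantities

$$\ell_\varepsilon=\min\Big\{\ell,\frac{\sigma L}\varepsilon\Big\},\qquad M_\varepsilon=\frac{L\Delta}{\alpha\varepsilon^2}\Big[\log\Big(2+\frac{\widetilde L+\sqrt\alpha\,\ell_\varepsilon}{L}\Big)+\log\chi\Big].$$

## 3 Byzantine-Robust Distributed Learning with a Fixed Aggregator

### 3.1 Byz-SP21

The first method is assembled from known parts. Workers use the SARAH/SPIDER estimator, and the server takes normalized steps (Nguyen et al., 2017; Fang et al., 2018). Each estimate is transmitted by repeating the EF21 update, following the multi-round compression of Huang et al. (2022).

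Given a compression tolerance $\varepsilon_0$ and a noise level $\varsigma$, set

$$r=\frac\varepsilon{8L},\quad N_0=\Big\lceil\frac{128L\Delta}{\varepsilon^2}\Big\rceil,\quad m=\min\Big\{N_0,\max\Big\{1,\Big\lceil\frac\sigma{\ell r}\Big\rceil\Big\}\Big\},\quad K=\Big\lceil\frac{N_0}m\Big\rceil,\quad N=Km,$$

$$b=\Big\lceil\frac{3\sigma^2}{\varsigma^2}+\frac m\alpha\Big\rceil,\qquad D=(\widetilde L+16\sqrt\alpha\,\ell_\varepsilon)r,\qquad R=\Big\lceil\frac2\alpha\log\Big(1+\frac D{\varepsilon_0}\Big)\Big\rceil .$$

> **Algorithm 1 (Byz-SP21).** Run $K$ epochs. Each starts at the current model, denoted $x^{(0)}$, and performs the following for $t=0,\dots,m-1$.
>
> 1. The server broadcasts $x^{(t)}$.
> 2. If $t=0$, honest worker $i$ lets $v_i^{(0)}$ be the average of $\nabla f_i(x^{(0)},\xi)$ over $b$ fresh samples. Otherwise it obtains $v_i^{(t)}$ by adding to $v_i^{(t-1)}$ the average of $\nabla f_i(x^{(t)},\xi)-\nabla f_i(x^{(t-1)},\xi)$ over $\lceil b/m\rceil$ fresh samples.
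> 3. Worker and server obtain $g_i^{(t)}$ by repeating $g\leftarrow g+\mathcal C(v_i^{(t)}-g)$, with one message per repetition. If $t\ge1$, they do so $R$ times, starting from $g_i^{(t-1)}$. If $t=0$, they do so $mR$ times, starting from the previous epoch's $g_i^{(0)}$. In the first epoch, $g_i^{(0)}=v_i^{(0)}$ is sent uncompressed.
> 4. The server sets $g^{(t)}=F(g_1^{(t)},\dots,g_n^{(t)})$.
> 5. The server sets $x^{(t+1)}=x^{(t)}-r\,g^{(t)}/\|g^{(t)}\|$, with $0/0=0$.
>
> **Return** a uniformly random point $\hat x$ among the $\lceil N/2\rceil$ iterates with the smallest $\|g^{(t)}\|$.

Byz-VR-DM21 also begins with one uncompressed message. Unlike that method, ours holds the model fixed while samples accumulate. Every sample is charged as one round.

### 3.2 Convergence of Byz-SP21 for General Non-Convex Problems

The following result is proved in Appendix D.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let $\varepsilon^2\ge64\kappa\zeta^2$. Take $\varepsilon_0=\varepsilon/(60\sqrt\chi)$ and $\varsigma^2=\varepsilon^2/(3600(\kappa+1/G))$. Then Byz-SP21 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, with*

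$$M=\mathcal O(M_\varepsilon),\qquad T=\mathcal O\Big(M_\varepsilon+\Big(\kappa+\frac1n\Big)\Big(\frac{\sigma\ell_\varepsilon\Delta}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

**Remark 3.2.** This bound gives a linear speedup only when $\kappa=\mathcal O(1/n)$, which forces $B=\mathcal O(1)$. The next section removes this restriction.

## 4 Incorporating Learned Pair Weights

The workers remain unchanged, but the server now has memory. We view an epoch as a vector in $(\mathbb R^d)^m$, with $\langle X,Y\rangle=\frac1m\sum_t\langle X^{(t)},Y^{(t)}\rangle$. Thus worker $i$ contributes $X_i=(g_i^{(t)})_{t<m}$. Set

$$\varepsilon_0=\frac{\varepsilon}{750\chi^{5/2}},\qquad\beta=\frac BK,\qquad\varsigma^2=\frac{G\varepsilon_0^2}{1+\beta},\qquad\tau=40\chi^{3/2}G\varepsilon_0,\qquad\rho=\frac\tau\beta .$$

If $B=0$ or $K=1$, we define Byz-LW-SP21 to be the method of Theorem 3.1, with $F$ the mean when $B=0$. Otherwise the server maintains two matrices.

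The *pair weights* $\pi$ lie in

$$\Pi=\Big\{\pi=\pi^\top\in\mathbb R^{n\times n}:\ 0\le\pi_{ij}\le w_i\le1,\ \ \sum_iw_i=G\Big\},\qquad\text{where } w_i=\frac1G\sum_j\pi_{ij}.$$

The *test matrix* $V$ lies in $\mathcal V=\{V\succeq0:\ V_{ii}\le1,\ \operatorname{tr}V\le B\}$. These sets contain $\pi^\star=\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G}^\top$ and $V^\star=\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top$, respectively.

Given $V$ and an entrywise positive $\pi$, factor $V_{ij}=\langle y_i,y_j\rangle$ with $y_i\in\mathbb R^n$, and define

$$\Theta_{ij}=\frac{\pi_{ij}}{Gw_i},\qquad \bar y=\frac1G\sum_iw_iy_i,\qquad a=\sum_{s\ge0}\Theta^s(y-\bar y). \tag{2}$$

Here $\Theta$ acts on the worker index. Lemma E.1 shows that the series converges, so $a$ can be found by solving a linear system. We write $\mathrm{KL}(p\|q)=\sum_{ij}\big(p_{ij}\log\frac{p_{ij}}{q_{ij}}-p_{ij}+q_{ij}\big)$.

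> **Algorithm 2 (Byz-LW-SP21).** Initialize $\pi_{ij}=(G/n)^2$ and $\Gamma=0$. Repeat until $K$ epochs have been accepted.
>
> 1. Let $V$ maximize $\langle V,\Gamma\rangle+4\tau^2\log\det(I+V/\beta)$ over $\mathcal V$.
> 2. Run an epoch of Algorithm 1 with its line 4 replaced by
> $$z^{(t)}=F(g_1^{(t)},\dots,g_n^{(t)}),\qquad \tilde g_i^{(t)}=z^{(t)}+\lambda_i^{(t)}(g_i^{(t)}-z^{(t)}),\qquad g^{(t)}=\frac1G\sum_iw_i\tilde g_i^{(t)}.$$
> Here $\lambda_i^{(t)}$ is the largest number in $[0,1]$ such that $\sum_{s\le t}\|\tilde g_i^{(s)}-z^{(s)}\|^2\le m\rho^2$. Denote the three sequences by $Z$, $\widetilde X_i$ and $\widehat X$.
> 3. Compute
> $$Q=\sum_iw_i\|\widetilde X_i-Z\|^2,\qquad U=\sum_iw_i\,y_i\otimes(\widetilde X_i-\widehat X),\qquad P_{ij}=w_iw_j\langle\widetilde X_i-\widehat X,\widetilde X_j-\widehat X\rangle .$$
> 4. If $\beta Q\le\tau^2$ and $\|U\|\le\tau$, *accept* the epoch and add $P$ to $\Gamma$.
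> 5. Otherwise *reject* it. Reset the model to $x^{(0)}$ and replace $\pi$ by $\arg\min_{\pi'\in\Pi}\{\langle J,\pi'\rangle+\mathrm{KL}(\pi'\|\pi)\}$, where
> $$J_{ij}=\begin{cases}\dfrac{\|\widetilde X_i-Z\|^2+\|\widetilde X_j-Z\|^2}{4\rho^2}&\text{if }\beta Q>\tau^2,\\[3mm] \dfrac{\beta}{16\chi^2\tau}\Big\langle(a_i-a_j)\otimes(\widetilde X_i-\widetilde X_j),\dfrac U{\|U\|}\Big\rangle&\text{otherwise.}\end{cases}$$
>
> **Return** $\hat x$ as in Algorithm 1, using the $N$ iterates of the accepted epochs.

The entropic update keeps $\pi$ positive. Besides evaluating $F$, the server performs $\mathcal O(n^2d)$ operations per step. Once per epoch it solves convex programs in $\mathcal O(n^2)$ variables, which we take to be solved exactly.

### 4.1 Convergence of Byz-LW-SP21 for General Non-Convex Problems

The analysis uses two potentials,

$$\Phi=\mathrm{KL}(\pi^\star\|\pi),\qquad \Psi(\Gamma)=\max_{V\in\mathcal V}\big\{\langle V,\Gamma\rangle+4\tau^2\log\det(I+V/\beta)\big\}.$$

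The first bounds the number of rejected epochs. The second bounds the damage done in accepted epochs. The proofs are in Appendix E.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, let $B<n/2$, and suppose that*

$$\varepsilon^2\ge750^2\chi^5\,\kappa\max\{\zeta_{\rm op}^2,\ \zeta^2/K\}. \tag{3}$$

*Then Byz-LW-SP21 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, with $\mathbb E M=\mathcal O(\chi^2M_\varepsilon)$ and*

$$\mathbb E\,T=\mathcal O\Big(\chi^2M_\varepsilon+\chi^7\Big[\frac{\sigma\ell_\varepsilon\Delta}{n\varepsilon^3}+\Big(\kappa+\frac1n\Big)\frac{\sigma^2}{\varepsilon^2}\Big]\Big).$$

The budget can also be fixed in advance.

**Corollary 4.2.** *Under the same conditions, a restarted version satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le2\varepsilon^2$ and obeys both bounds with probability one. It sends $\mathcal O(\log(2+L\Delta/\varepsilon^2))$ uncompressed messages per worker in the worst case, and at most $8/7$ on average.*

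**Corollary 4.3.** *Adopt the assumptions of Theorem 4.1 of Li et al. (2026). Let $B\le(\frac12-c)n$ and let $F$ be CWTM. There is a constant $C_c$ such that, for $\varepsilon^2\ge C_c\frac Bn\zeta^2$, the guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ is achieved with*

$$T=\mathcal O_c\Big(\frac{\sigma\widetilde\ell\Delta}{n\varepsilon^3}+\frac{(B+1)\sigma^2}{n\varepsilon^2}+\frac{\widetilde\ell\Delta}{\alpha\varepsilon^2}\Big),\qquad M=\mathcal O_c\Big(\frac{\widetilde\ell\Delta}{\alpha\varepsilon^2}\Big).$$

**Remark 4.4.** When $\widetilde\ell\Delta/(\sigma\varepsilon)\ge B+1$, the middle term is dominated by the first, and the complexity is that of a system without attackers. For $\ell=\infty$, the leading term of Theorem 4.1 becomes $\sigma^2L\Delta/(n\varepsilon^4)$. The leading term of Byz-DM21 is thus also improved by a factor of $n$.

**Remark 4.5.** Since $\Delta$ is only an upper bound, enlarging it makes $K$ as large as desired. The method therefore reaches squared accuracy $\mathcal O(\chi^5\kappa\zeta_{\rm op}^2)$, even when this is far below $\kappa\zeta^2$. When only $\zeta$ is constrained, a neighborhood of order $\frac Bn\zeta^2$ is unavoidable (Karimireddy et al., 2022). The constant in (3) exceeds $64$. Hence, when $\zeta_{\rm op}\approx\zeta$, there is a constant-factor range of $\varepsilon$ in which only Theorem 3.1 applies.

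## 5 Lower Bounds

Consider the problems, in all dimensions, with $\zeta=0$, $\widetilde L=L$, and either $\ell=L$ or $\ell=\infty$. An algorithm *solves* such a class if it guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within fixed budgets $T$ and $M$, for every problem, attack and $\alpha$-contractive compressor. Let $\varepsilon^2\le c_0L\Delta$ for a small numerical constant $c_0$. The proofs are in Appendix F and adapt known constructions.

**Theorem 5.1.** *Every algorithm that solves the class has*

$$T=\Omega\Big(\frac{\sigma\ell_\varepsilon\Delta}{n\varepsilon^3}+\frac{(B+1)\sigma^2}{n\varepsilon^2}\Big).$$

Call an algorithm *server-driven and zero-respecting* if the following holds when $x_0=0$. Workers query only points chosen by the server. The server's broadcasts and output are supported on coordinates that have appeared in received messages. A worker's inputs to the compressor, and its uncompressed messages, are supported on coordinates that have appeared in its oracle answers or in broadcasts. With CWTM, our methods and those of Li et al. are of this type.

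**Theorem 5.2.** *There is a numerical constant $c_1>0$ such that every server-driven zero-respecting algorithm that solves the class with at most $c_1L\Delta/\varepsilon^2$ uncompressed rounds has $T\ge M=\Omega(L\Delta/(\alpha\varepsilon^2))$.*

Corollary 4.3 uses only Assumptions 2.1–2.3 with $L=\widetilde L=\ell=\widetilde\ell$. Both of its bounds are therefore tight on that class, for the algorithms just described. The hard instances for the $\varepsilon^{-3}$ term are mean-square smooth. We do not claim this lower bound for the smaller class of individually smooth problems.

## 6 Conclusion

A constant fraction of Byzantine workers does not prevent the optimal variance-reduced rate $\sigma/(n\varepsilon^3)$, even with heterogeneous data and biased compression. One method attains the optimal numbers of rounds and messages together. Our results are theoretical, and we have not optimized the numerical constants or the powers of $1+\kappa$. We leave open the sharp behavior as $B/n\to1/2$ and the Polyak–Łojasiewicz case.

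## References

- Alistarh, Allen-Zhu and Li (2018). Byzantine stochastic gradient descent. NeurIPS.
- Allen-Zhu, Ebrahimianghazani, Li and Alistarh (2021). Byzantine-resilient non-convex stochastic gradient descent. ICLR.
- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot and Stephan (2023a). Fixing by mixing. AISTATS.
- Allouah, Guerraoui, Gupta, Pinot and Stephan (2023b). On the privacy-robustness-utility trilemma in distributed learning. ICML.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. Math. Program.; arXiv:1912.02365.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Christiano (2014). Online local learning via semidefinite programming. STOC.
- Fang, Li, Lin and Zhang (2018). SPIDER. NeurIPS.
- Fatkhullin, Tyurin and Richtárik (2023). Momentum provably improves error feedback! NeurIPS.
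- Gorbunov, Horváth, Richtárik and Gidel (2023). Variance reduction is an antidote to Byzantines. ICLR.
- Gupta, Honsell, Xu, Gupta and Neglia (2026). Reconciling communication compression and Byzantine-robustness in distributed learning. AISTATS.
- Hopkins, Li and Zhang (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. NeurIPS.
- Huang, Chen, Yin and Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS.
- Kane, Diakonikolas, Xiao and Liu (2023). Online robust mean estimation. arXiv:2310.15932.
- Karimireddy, He and Jaggi (2021). Learning from history for Byzantine robust optimization. ICML.
- Karimireddy, He and Jaggi (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR.
- Kothari, Steinhardt and Steurer (2018). Robust moment estimation and improved clustering via sum of squares. STOC.
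- Li, Liu and Yi (2026). Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction. arXiv:2603.15144.
- Liu et al. (2026). Byz-EF21-SGDM, with the rate as reported in Table 1 of Li, Liu and Yi (2026).
- Nguyen, Liu, Scheinberg and Takáč (2017). SARAH. ICML.
- Rammal, Gruntkowska, Fedin, Gorbunov and Richtárik (2024). Communication compression for Byzantine robust learning. AISTATS.
- Richtárik, Sokolov and Fatkhullin (2021). EF21. NeurIPS.
- Ruan, Wang and Liu (2026). Byzantine-robust distributed SGD: a unified analysis and tight error bounds. arXiv:2604.10179.
- Shi, Peng, Yuan, Wang and Ling (2025). Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
- Tyurin and Richtárik (2023). DASHA. ICLR.
- Yin, Chen, Ramchandran and Bartlett (2018). Byzantine-robust distributed learning: towards optimal statistical rates. ICML.
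- Zhu, Jiao and Steinhardt (2022). Robust estimation via generalized quasi-gradients. Information and Inference.

## Appendix A. Related Work

**Byzantine-robust distributed learning.** Karimireddy et al. (2021) introduced worker momentum as a provable defense and also analyzed a variance-reduced version for homogeneous data without compression. Ruan et al. (2026) give tight error floors for robust SGD with momentum. Shi et al. (2025) prove a lower bound of order $(\kappa+1/n)\sigma^2L\Delta/\varepsilon^4$ for methods whose server uses the messages only through a worst-case robust rule. Algorithm 2 lies outside that class. Alistarh et al. (2018) and Allen-Zhu et al. (2021) track each worker's history under homogeneous data and bounded noise. Their leading terms retain a factor $(B/n)^2+1/n$.

**Robust estimation and online learning.** The view of robust mean estimation as a game between weights and spectral tests is due to Hopkins et al. (2020) and Zhu et al. (2022). Kothari et al. (2018) use moment relaxations of the inlier set, and Allouah et al. (2023b) use spectral heterogeneity. Kane et al. (2023) filter whole trajectories online, at a cost logarithmic in the horizon. We take the log-determinant regularizer from Christiano (2014). The elements specific to this paper are the conversion (2) of a test into a linear loss on pair weights, and its combination with clipping and rollback.

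**Compressed communication.** Huang et al. (2022) prove the attack-free lower bound that Theorem 5.2 adapts. Gupta et al. (2026) combine robustness with coordinated sparsification and analyze it for full gradients.

## Appendix B. Intuition Behind Learned Pair Weights

This section is informal and is not used in the proofs. Suppose that $B/n$ is constant. A linear speedup requires each honest estimate to carry noise of order $\sqrt n\,\varepsilon$. Attackers who agree on a shift of that size look normal individually, yet they move the average by far more than $\varepsilon$.

What distinguishes them is correlation. Honest errors are orthogonal in expectation, so every bounded combination of them *chosen in advance* is small. The matrix $V$ learns a combination that has been large in past epochs. If it is large again, the epoch is rejected and weight moves away from the workers responsible. The true gradient is unknown, so this loss must be expressed through the differences $\widetilde X_i-\widetilde X_j$. That is why the weights are placed on pairs.

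## Appendix C. Useful Facts

**Fact C.1 (Entropic step).** Let $\pi\in\Pi$ be positive, let $|J_{ij}|\le1$, and let $\pi^+$ be the update in line 5 of Algorithm 2. Then

$$\mathrm{KL}(\pi^\star\|\pi^+)\le\mathrm{KL}(\pi^\star\|\pi)+\langle J,\pi^\star\rangle-\langle J,\pi\rangle+\sum_{ij}\pi_{ij}J_{ij}^2 .$$

Indeed, $\pi^+$ is the KL projection onto $\Pi$ of $q_{ij}=\pi_{ij}e^{-J_{ij}}$. Hence the left side is at most $\mathrm{KL}(\pi^\star\|q)=\mathrm{KL}(\pi^\star\|\pi)+\langle J,\pi^\star\rangle+\sum_{ij}\pi_{ij}(e^{-J_{ij}}-1)$. Now use $e^{-s}\le1-s+s^2$ for $|s|\le1$.

**Fact C.2 (Dobrushin contraction).** Write $\operatorname{osc}(y)=\max_{i,j}\|y_i-y_j\|$. If any two rows of a stochastic matrix $\Theta$ are within total variation distance $\vartheta$, then $\operatorname{osc}(\Theta y)\le\vartheta\operatorname{osc}(y)$. This holds because the difference of two rows equals their total variation distance times a difference of two probability vectors.

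**Averaging over epochs.** Let $\mathcal K$ be the number of epochs executed, and let $\bar{\mathcal K}=\min\{\mathcal K,\bar k\}$ for an arbitrary integer $\bar k\ge K$. For a quantity $Y_k$ attached to epoch $k$, put

$$\bar{\mathbb E}\,Y=\mathbb E\Big[\sum_{k\le\bar{\mathcal K}}Y_k\Big]\Big/\,\mathbb E\bar{\mathcal K}.$$

This is an expectation under a probability measure, so Jensen's and Minkowski's inequalities apply. It has two further properties.

- **(a)** The event $\{k\le\bar{\mathcal K}\}$ is determined before epoch $k$ starts. A constant that bounds the conditional expectation of every $Y_k$ at the start of its epoch therefore bounds $\bar{\mathbb E}Y$.
- **(b)** If $Y\ge0$, replacing $Y_k$ by $Y_{k-1}$, with $Y_0=0$, does not increase $\bar{\mathbb E}Y$.

For a family $u=(u_i)_{i\in\mathcal G}$ we write $\|u\|_*^2=\bar{\mathbb E}\frac1G\sum_{i\in\mathcal G}\|u_i\|^2$.

## Appendix D. Missing Proofs of Byz-SP21 for General Non-Convex Functions

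### D.1 Supporting Lemmas

The lemmas of this section hold for both algorithms. In each epoch, let $X_\star=(\nabla f(x^{(t)}))_{t<m}$. For honest $i$, decompose

$$X_i=X_\star+H_i+E_i+C_i,$$

where $H_i^{(t)}=h_i(x^{(t)})$, $E_i^{(t)}=v_i^{(t)}-\nabla f_i(x^{(t)})$ and $C_i^{(t)}=g_i^{(t)}-v_i^{(t)}$.

We have $\sum_{i\in\mathcal G}H_i=0$ and $\|H\|_*\le\zeta$. For any vectors $u_i$, applying Assumption 2.2 to each of their coordinates gives

$$\Big\|\sum_{i\in\mathcal G}u_i\otimes H_i\Big\|^2\le G\zeta_{\rm op}^2\sum_{i\in\mathcal G}\|u_i\|^2. \tag{4}$$

**Lemma D.1 (Sampling error).** *We have $\|E\|_*\le\varsigma$. If the vectors $u_i$ are determined at the start of the epoch and $\|u_i\|\le c$, then $\bar{\mathbb E}\|\sum_{i\in\mathcal G}u_i\otimes E_i\|^2\le c^2G\varsigma^2$.*

*Proof.* Condition on the start of the epoch. Write $E_i^{(t)}=\sum_{s\le t}\eta_i^{(s)}$, where $\eta_i^{(s)}$ is the noise in the average formed at step $s$. Given everything before the sampling at step $s$, the vectors $\eta_i^{(s)}$, $i\in\mathcal G$, are independent and have mean zero. Hence $\mathbb E\langle\eta_i^{(s)},\eta_j^{(s')}\rangle=0$ unless $(i,s)=(j,s')$. In particular, $\mathbb E\langle E_i,E_j\rangle=0$ for $i\ne j$.

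If $m=1$, the mean square of $E_i^{(0)}$ over honest workers is at most $\sigma^2/b\le\varsigma^2$. If $m\ge2$, then $(m-1)\ell r\le\sigma$ and $m\le2(m-1)$. Since every step has length at most $r$,

$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|E_i^{(t)}\|^2\le\frac{\sigma^2}b+\frac{m(m-1)\ell^2r^2}b\le\frac{3\sigma^2}b\le\varsigma^2 .$$

Orthogonality gives $\mathbb E\|\sum_i u_i\otimes E_i\|^2=\sum_i\|u_i\|^2\,\mathbb E\|E_i\|^2$. Both claims now follow from property (a). ∎

**Lemma D.2 (Compression error).** *We have $\|C\|_*\le\varepsilon_0$.*

*Proof.* By Definition 2.5, $R$ repetitions multiply the conditional root mean square of $v-g$ by at most $q=(1-\alpha)^{R/2}\le(1+D/\varepsilon_0)^{-1}$.

First let $t=0$. The error vanishes in the first epoch. Later epochs exist only if $K\ge2$. In that case $m<N_0$, so $m\ge\max\{1,\sigma/(\ell r)\}$, which gives $\sigma\le8m\ell_\varepsilon r$.

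The residual before transmission consists of the change in $\nabla f_i$ between two consecutive starting points, the errors $E_i^{(0)}$ of the two epochs, and the previous $C_i^{(0)}$. The starting points are at distance at most $mr$. By Minkowski's inequality, property (b) and $b\ge1/\alpha$,

$$\|C^{(0)}\|_*\le q^m\big(\widetilde Lmr+2\sqrt\alpha\,\sigma+\|C^{(0)}\|_*\big)\le\frac{\varepsilon_0}{\varepsilon_0+mD}\big(mD+\|C^{(0)}\|_*\big).$$

The norm is finite because it involves at most $\bar k$ epochs. Rearranging gives $\|C^{(0)}\|_*\le\varepsilon_0$.

Now let $t\ge1$. Then $m\ge2$, so $\ell r<\sigma$ and $\ell\le8\ell_\varepsilon$. The batch has size at least $1/\alpha$, so $\|v^{(t)}-v^{(t-1)}\|_*\le(\widetilde L+\sqrt\alpha\,\ell)r\le D$. By induction, $\|C^{(t)}\|_*\le q(D+\|C^{(t-1)}\|_*)\le\varepsilon_0$. Averaging the squares over $t$ proves the claim. ∎

Call an epoch *retained* if it is not rejected, and put $e^2=\frac1N\sum\|g^{(t)}-\nabla f(x^{(t)})\|^2$, where the sum runs over the $N$ retained steps.

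**Lemma D.3 (Descent).** *If $\mathbb Ee^2\le\varepsilon^2/25$, then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.*

*Proof.* The retained steps form one path starting at $x_0$. By smoothness, each satisfies

$$f(x^{(t+1)})\le f(x^{(t)})-r\|g^{(t)}\|+r\|g^{(t)}-\nabla f(x^{(t)})\|+Lr^2/2 .$$

Summing shows that the average of $\|g^{(t)}\|$ is at most $\frac\Delta{rN}+\frac{Lr}2+e\le\frac\varepsilon8+e$. Each of the $\lceil N/2\rceil$ smallest values is at most twice this average. Over the corresponding steps, the root mean square of $g^{(t)}-\nabla f(x^{(t)})$ is at most $\sqrt2\,e$.

Given the run, the root mean square of $\nabla f(\hat x)$ is therefore at most $\varepsilon/4+(2+\sqrt2)e$. Minkowski's inequality and $\frac14+\frac{2+\sqrt2}5<1$ finish the proof. ∎

**Lemma D.4 (Cost).** *One epoch uses at most $2mR$ messages and $\mathcal O(\sigma^2/\varsigma^2+m/\alpha)$ samples. For both choices of $\varepsilon_0$,*

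$$Km\Big(R+\frac1\alpha\Big)=\mathcal O(M_\varepsilon),\qquad K\sigma^2=\mathcal O\Big(\sigma^2+\frac{\sigma\ell_\varepsilon\Delta}\varepsilon\Big).$$

*Proof.* An epoch has at most $mR+(m-1)R$ messages and at most $2b+m$ samples. The first bound follows from $Km\le2N_0=\mathcal O(L\Delta/\varepsilon^2)$ and $D/\varepsilon_0=\mathcal O(\chi^{5/2}(\widetilde L+\sqrt\alpha\,\ell_\varepsilon)/L)$. For the second, either $K=1$ or $m\ge\max\{1,\sigma/(\ell r)\}$. In both cases $K\le1+N_0\min\{1,\ell r/\sigma\}$. ∎

### D.2 Proof of Theorem 3.1

Here $\mathcal K=K$. Let $\bar X$ be the mean of the honest $X_i$. Then $\sum_{\mathcal G}\|X_i-\bar X\|^2\le\sum_{\mathcal G}\|X_i-X_\star\|^2$ and $\bar X-X_\star=\frac1G\sum_{\mathcal G}(E_i+C_i)$. Definition 2.4 and Lemmas D.1 and D.2 give

$$(\mathbb Ee^2)^{1/2}\le\sqrt\kappa\,(\zeta+\varsigma+\varepsilon_0)+\frac\varsigma{\sqrt G}+\varepsilon_0\le\frac\varepsilon8+\frac{2\sqrt2}{60}\varepsilon\le\frac\varepsilon5 .$$

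Lemma D.3 gives the accuracy. Lemma D.4 and $G>n/2$ give the cost. ∎

## Appendix E. Missing Proofs of Byz-LW-SP21 for General Non-Convex Functions

### E.1 Supporting Lemmas

Assume (3), $B\ge1$ and $K\ge2$. By (1) and the choice of parameters,

$$\sqrt{B/G}\,\zeta_{\rm op}\le\varepsilon_0,\qquad\varsigma\le\sqrt G\,\varepsilon_0,\qquad\sqrt{\beta/G}\,(\zeta+\varsigma+\varepsilon_0)\le3\varepsilon_0. \tag{5}$$

The clipping rule ensures that

$$\|\widetilde X_i-Z\|=\min\{\rho,\|X_i-Z\|\},\qquad\|\widetilde X_i-X_i\|\le\|X_i-Z\|\,\mathbf 1\{\|X_i-Z\|>\rho\}. \tag{6}$$

Let $A=\sum_{i\in\mathcal G}\|X_i-Z\|^2$. By Definition 2.4,

$$A=\sum_{i\in\mathcal G}\|X_i-\bar X\|^2+G\|Z-\bar X\|^2\le\chi\sum_{i\in\mathcal G}\|X_i-X_\star\|^2 .$$

Lemmas D.1 and D.2 and (5) therefore give

$$\beta\,\bar{\mathbb E}A\le9\chi G^2\varepsilon_0^2. \tag{7}$$

**Lemma E.1 (Tests as pair losses).** *The series (2) converges. Let $u_i=a_i-\frac1G\sum_{j\in\mathcal G}a_j$ and $U^\star=\sum_{i\in\mathcal G}u_i\otimes\widetilde X_i$. Then*

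$$\operatorname{osc}(a)\le2\chi,\qquad\sum_{i\in\mathcal G}\|u_i\|^2\le9\chi^2B,$$

$$\sum_{ij}\pi_{ij}(a_i-a_j)\otimes(\widetilde X_i-\widetilde X_j)=2GU,\qquad\sum_{ij}\pi^\star_{ij}(a_i-a_j)\otimes(\widetilde X_i-\widetilde X_j)=2GU^\star .$$

*Proof.* The matrix $\Theta$ is stochastic, and its entries are at most $1/G$. Any two of its rows satisfy

$$\sum_j\min\{\Theta_{ij},\Theta_{i'j}\}=2-\sum_j\max\{\Theta_{ij},\Theta_{i'j}\}\ge2-\frac nG=1-\frac BG .$$

So Fact C.2 applies with $\vartheta=B/G$, and $\sum_{s\ge0}\vartheta^s\le\chi$ by (1).

Symmetry of $\pi$ gives $\sum_iw_i\Theta_{ij}=w_j$. Thus $\Theta^s(y-\bar y)$ has $w$-weighted mean zero, and each of its entries has norm at most its oscillation. That oscillation is at most $2\vartheta^s$, because $\|y_i\|\le1$. Hence the series converges, $(I-\Theta)a=y-\bar y$, and $\operatorname{osc}(a)\le2\chi$.

By Jensen's inequality, $\|(\Theta y)_i\|^2\le\frac1G\sum_j\|y_j\|^2\le B/G$. Therefore $\operatorname{osc}(a-y)\le\sum_{s\ge1}\operatorname{osc}(\Theta^sy)\le2\chi\sqrt{B/G}$. Centering $y$ and $a-y$ separately on $\mathcal G$ gives

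$$\Big(\sum_{i\in\mathcal G}\|u_i\|^2\Big)^{1/2}\le\sqrt B+\sqrt G\operatorname{osc}(a-y)\le3\chi\sqrt B .$$

Finally, by symmetry the first double sum equals

$$2\sum_{ij}\pi_{ij}(a_i-a_j)\otimes\widetilde X_i=2G\sum_iw_i((I-\Theta)a)_i\otimes\widetilde X_i=2G\sum_iw_i(y_i-\bar y)\otimes\widetilde X_i=2GU.$$

The second equals $2\sum_{i,j\in\mathcal G}(a_i-a_j)\otimes\widetilde X_i=2GU^\star$. ∎

**Lemma E.2 (Number of epochs).** *We have $\mathbb E\mathcal K\le66\chi^2K$.*

*Proof.* For each epoch let $\Xi=8\chi^2\beta A/\tau^2+2\|U^\star\|/\tau$. We claim that a rejection changes $\Phi$ to a value $\Phi^+$ with

$$\Phi^+\le\Phi-\frac{G\beta}{16\chi^2}(1-\Xi). \tag{8}$$

*Case 1: $\beta Q>\tau^2$.* By (6), $0\le J_{ij}\le\frac12$, so $\sum\pi_{ij}J_{ij}^2\le\frac12\langle J,\pi\rangle$. Moreover, $\langle J,\pi\rangle=GQ/(2\rho^2)>G\beta/2$ and $\langle J,\pi^\star\rangle\le GA/(2\rho^2)$. Fact C.1 gives

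$$\Phi^+-\Phi\le-\frac{G\beta}4+\frac{G\beta^2A}{2\tau^2},$$

which implies (8).

*Case 2: $\beta Q\le\tau^2$ and $\|U\|>\tau$.* Put $\theta=\beta/(16\chi^2\tau)$. By Lemma E.1,

$$|J_{ij}|\le2\chi\theta\|\widetilde X_i-\widetilde X_j\|\le4\chi\theta\rho\le1 .$$

Since $\sum_{ij}\pi_{ij}\|\widetilde X_i-\widetilde X_j\|^2\le4GQ$, we get $\sum\pi_{ij}J_{ij}^2\le16\chi^2\theta^2G\tau^2/\beta=G\theta\tau$. The identities in Lemma E.1 give $\langle J,\pi\rangle=2G\theta\|U\|>2G\theta\tau$ and $\langle J,\pi^\star\rangle\le2G\theta\|U^\star\|$. Fact C.1 now yields

$$\Phi^+-\Phi\le-G\theta\tau\Big(1-\frac{2\|U^\star\|}\tau\Big),$$

which again implies (8).

Next we bound $\bar{\mathbb E}\Xi$. In the definition of $U^\star$, substitute $\widetilde X_i=X_\star+H_i+C_i+E_i+(\widetilde X_i-X_i)$. The term $X_\star$ cancels because $\sum_{\mathcal G}u_i=0$. The $u_i$ are determined at the start of the epoch and have norm at most $2\chi$. We bound the four remaining terms by (4), by Cauchy–Schwarz with Lemma D.2, by Lemma D.1, and by (6), respectively:

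$$\bar{\mathbb E}\|U^\star\|\le3\chi\sqrt{BG}\,\zeta_{\rm op}+3\chi\sqrt{BG}\,\varepsilon_0+2\chi\sqrt G\,\varsigma+\frac{2\chi\,\bar{\mathbb E}A}\rho\le8\chi G\varepsilon_0+\frac{2\chi\beta\,\bar{\mathbb E}A}\tau .$$

The last step uses (5). With (7) and $\tau=40\chi^{3/2}G\varepsilon_0$, we obtain

$$\bar{\mathbb E}\Xi\le\frac{12\chi^2\beta\,\bar{\mathbb E}A}{\tau^2}+\frac{16\chi G\varepsilon_0}\tau\le\frac{108}{1600}+\frac{16}{40}<\frac12 .$$

Initially $\Phi=2G^2\log(n/G)\le2GB$. It is always nonnegative, and accepted epochs leave it unchanged. Summing (8) shows that at most $32\chi^2K+\sum_{k\le\bar{\mathcal K}}\Xi_k$ of the first $\bar{\mathcal K}$ epochs are rejected. At most $K$ are accepted. Hence $\mathbb E\bar{\mathcal K}\le33\chi^2K+\frac12\mathbb E\bar{\mathcal K}$. Rearrange and let $\bar k\to\infty$. ∎

**Lemma E.3 (Accumulated Byzantine error).** *On every run,*

$$\sum_{\rm accepted}\Big\|\sum_{i\in\mathcal B}w_i(\widetilde X_i-\widehat X)\Big\|^2\le6K\tau^2 .$$

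*Proof.* Consider an accepted epoch. Put $\Sigma=\beta I+V$ and $\widetilde P=\Sigma^{1/2}P\Sigma^{1/2}/(4\tau^2)\succeq0$. We have $\langle V,P\rangle=\|U\|^2\le\tau^2$. Since $w_i\le1$ and $\widehat X$ is the weighted mean, $\operatorname{tr}P\le\sum_iw_i\|\widetilde X_i-\widehat X\|^2\le Q\le\tau^2/\beta$. Therefore $\operatorname{tr}\widetilde P\le\frac12$.

Take any $V'\in\mathcal V$ and put $S=\Sigma^{-1/2}(\beta I+V')\Sigma^{-1/2}$. Optimality of $V$ gives $\langle\Gamma+4\tau^2\Sigma^{-1},V'-V\rangle\le0$. Hence

$$\langle V',\Gamma+P\rangle+4\tau^2\log\det(I+V'/\beta)-\Psi(\Gamma)\le\langle V,P\rangle+4\tau^2\big[\log\det S-\langle I-\widetilde P,S-I\rangle\big].$$

Over all $S\succ0$, the bracket is largest at $S=(I-\widetilde P)^{-1}$. Its value there is

$$-\log\det(I-\widetilde P)-\operatorname{tr}\widetilde P\le(\operatorname{tr}\widetilde P)^2\le\tfrac14,$$

because $-\log(1-s)-s\le s^2$ on $[0,\frac12]$. Thus $\Psi(\Gamma+P)\le\Psi(\Gamma)+2\tau^2$.

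Also $\Psi(0)\le4\tau^2B/\beta=4K\tau^2$, so $\Psi(\Gamma)\le6K\tau^2$ throughout. The sum in the lemma equals $\langle V^\star,\Gamma\rangle$, which is at most $\Psi(\Gamma)$. ∎

**Lemma E.4 (Accumulated honest error).** *We have*

$$\mathbb E\sum_{\rm accepted}\Big\|\sum_{i\in\mathcal G}w_i(\widetilde X_i-X_\star)\Big\|^2\le\tfrac32K\tau^2 .$$

*Proof.* Let $W$ be the norm in the statement for accepted epochs, and zero for rejected ones. We bound its four parts.

- *Heterogeneity.* We have $\sum_{\mathcal G}w_iH_i=-\sum_{\mathcal G}(1-w_i)H_i$ and $\sum_{\mathcal G}(1-w_i)^2\le\sum_{\mathcal G}(1-w_i)=\sum_{\mathcal B}w_i\le B$. By (4) and (5), this part has norm at most $G\varepsilon_0$.
- *Compression.* By Lemma D.2, $\bar{\mathbb E}\|\sum_{\mathcal G}w_iC_i\|^2\le G^2\varepsilon_0^2$.
- *Sampling.* The weights are fixed before the epoch starts. By Lemma D.1 and (5), $\bar{\mathbb E}\|\sum_{\mathcal G}w_iE_i\|^2\le G\varsigma^2\le G^2\varepsilon_0^2$.
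- *Clipping.* In an accepted epoch, the workers with $\|X_i-Z\|>\rho$ have total weight at most $Q/\rho^2\le\beta$. By (6) and Cauchy–Schwarz, $\|\sum_{\mathcal G}w_i(\widetilde X_i-X_i)\|^2\le\beta A$.

With (7), these give $(\bar{\mathbb E}W^2)^{1/2}\le6\sqrt\chi\,G\varepsilon_0$. By Lemma E.2 and monotone convergence,

$$\mathbb E\sum_kW_k^2\le66\cdot36\,K\chi^3G^2\varepsilon_0^2\le\tfrac32K\tau^2 .\qquad∎$$

### E.2 Proof of Theorem 4.1

If $B=0$, the claim is Theorem 3.1 with $\kappa=0$. If $K=1$, then (3) implies $\varepsilon^2\ge64\kappa\zeta^2$, so Theorem 3.1 gives the accuracy. By Lemma D.4, the single epoch costs $\mathcal O(M_\varepsilon+(\kappa+1/n)\sigma^2/\varepsilon^2)$ rounds and $\mathcal O(M_\varepsilon)$ messages.

In the remaining case, the method stops almost surely by Lemma E.2. Since $\sum_iw_i(\widetilde X_i-\widehat X)=0$,

$$\Big(\sum_{i\in\mathcal G}w_i\Big)(\widehat X-X_\star)=\sum_{i\in\mathcal G}w_i(\widetilde X_i-X_\star)+\sum_{i\in\mathcal B}w_i(\widetilde X_i-\widehat X).$$

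The scalar on the left is at least $G-B\ge G/\chi$. Also, $e^2$ is the average of $\|\widehat X-X_\star\|^2$ over the $K$ accepted epochs. Lemmas E.3 and E.4 therefore yield

$$(\mathbb Ee^2)^{1/2}\le\frac\chi G\big(\sqrt6+\sqrt{3/2}\big)\tau\le150\chi^{5/2}\varepsilon_0=\frac\varepsilon5 .$$

Lemma D.3 gives the accuracy.

By Lemmas D.4 and E.2, $\mathbb EM=\mathcal O(\chi^2M_\varepsilon)$ and $\mathbb ET=\mathcal O(\chi^2M_\varepsilon+\chi^2K\sigma^2/\varsigma^2)$. Finally,

$$\frac{K\sigma^2}{\varsigma^2}=\frac{(K+B)\sigma^2}{G\varepsilon_0^2}=\mathcal O\Big(\chi^5\Big[\frac{\sigma\ell_\varepsilon\Delta}{n\varepsilon^3}+\frac{(B+1)\sigma^2}{n\varepsilon^2}\Big]\Big),$$

and $B/n\le\kappa$. ∎

### E.3 Proofs of Corollaries 4.2 and 4.3

For $s=0,1,\dots$, make a fresh attempt from $x_0$ with target accuracy $2^s\varepsilon$, and let $K_s$ be its value of $K$. Abandon the attempt if it has not finished after $\lceil528\chi^2K_s\rceil$ epochs. Return the output of the first attempt that finishes. If an index $s$ with $4^s\varepsilon^2\ge2L\Delta$ is reached, return $x_0$ instead.

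Doubling the target divides $N_0$ by at most $4$ and does not increase $m$. Hence $4^sK_s\ge K_0$, and (3) holds for every attempt. Given the past, each attempt is abandoned with probability at most $1/8$, by Lemma E.2 and Markov's inequality. When it finishes, it agrees with the uncapped run. Therefore

$$\mathbb E\|\nabla f(\hat x)\|^2\le\sum_{s\ge0}8^{-s}4^s\varepsilon^2=2\varepsilon^2 .$$

The cost of attempt $s$ is at most a constant times the bounds of Theorem 4.1 at accuracy $2^s\varepsilon$. These are at most $4^{-s}$ times their values at $\varepsilon$, so their sum has the same order. Each attempt sends one uncompressed message, and the expected number of attempts is at most $8/7$. This proves Corollary 4.2.

For Corollary 4.3, apply Corollary 4.2 with accuracy $\varepsilon/\sqrt2$, with $\zeta_{\rm op}=\zeta$, and with $L=\widetilde L=\ell=\widetilde\ell$. For CWTM, $\kappa=\mathcal O_c(B/n)$. Hence $\chi=\mathcal O_c(1)$ and $M_\varepsilon=\mathcal O_c(\widetilde\ell\Delta/(\alpha\varepsilon^2))$. ∎

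## Appendix F. Missing Proofs of the Lower Bounds

### F.1 Proof of Theorem 5.1

Let the compressor be the identity and let $x_0=0$.

*The second term.* We apply the rare-event argument of Karimireddy et al. (2021) to whole sample histories. Let $d=1$ and $p=\min\{1,64\varepsilon^2/\sigma^2\}$, and let every oracle return $Lx-\xi$. In problem 0, $\xi=0$. In problem 1, $\xi=8\varepsilon/p$ with probability $p$, and $\xi=0$ otherwise.

The true gradients are $Lx$ and $Lx-8\varepsilon$. The noise does not depend on $x$, and its variance is at most $64\varepsilon^2(1-p)/p\le\sigma^2$. The initial gap is at most $32\varepsilon^2/L\le\Delta$. So both problems belong to the class.

Suppose that $T\le(B+1)/(8np)$. Draw an $n\times T$ table of samples from problem 1. By Markov's inequality, with probability at least $7/8$ at most $B$ of its rows are nonzero.

In problem 1, let all workers follow the protocol using their rows. In problem 0, on the event above, let $\mathcal B$ contain the nonzero rows and let its members follow the protocol using those rows. Off that event, choose $\mathcal B$ and its behavior arbitrarily. This is a mixture of valid attacks on problem 0, each with $\mathcal B$ fixed in advance.

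With common algorithmic randomness, the two outputs coincide with probability at least $7/8$. Every point has gradient norm at least $4\varepsilon$ in one of the two problems. By Markov's inequality, the algorithm returns such a point with probability at most $1/16$ in each problem. This gives $7/8\le1/8$, a contradiction. Hence $T\ge1$ and $T\ge(B+1)\sigma^2/(512n\varepsilon^2)$.

*The first term.* We use Theorem 3 of Arjevani et al. (2023). It concerns $L$-smooth functions with gap at most $\Delta$, unbiased oracles with variance at most $\sigma^2$, and $\varepsilon\le c'\sqrt{L\Delta}$. It states that, in sufficiently high dimension, every randomized algorithm with two evaluations per sample needs $\Omega(\sigma^2L\Delta/\varepsilon^4)$ samples to query a point with $\mathbb E\|\nabla f\|\le\varepsilon$. If the oracle must also satisfy $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$, it needs $\Omega(\sigma L\Delta/\varepsilon^3)$ samples.

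These two families satisfy our assumptions with $\ell=\infty$ and $\ell=L$, respectively. Give the same function to all workers and let them all follow the protocol. One machine can simulate $T$ rounds and query the output using $nT+1\le2nT$ samples. Hence $T=\Omega(\sigma\ell_\varepsilon\Delta/(n\varepsilon^3))$ in both cases. ∎

### F.2 Proof of Theorem 5.2

We follow the shared-randomness argument of Huang et al. (2022). Carmon et al. (2020) construct $F_d:\mathbb R^d\to\mathbb R$ with the following properties (Arjevani et al., 2023, Lemma 2).

- It is $152$-smooth, and $F_d(0)-\inf F_d\le12d$.
- If $x$ is supported on the first $k$ coordinates, then $\nabla F_d(x)$ is supported on the first $k+1$.
- If $x_d=0$, then $\|\nabla F_d(x)\|>1$.

Let $\lambda=608\varepsilon/L$ and $d=\lfloor\Delta/(48\varepsilon\lambda)\rfloor$, so that $d=\Omega(L\Delta/\varepsilon^2)$. Give every worker exact gradients of $f(x)=4\varepsilon\lambda F_d(x/\lambda)$, which is $L$-smooth and has gap at most $\Delta$. Let all workers follow the protocol.

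In each compressed round, one coin shared by all workers sets $\mathcal C(x)=x$ with probability $\alpha$, and $\mathcal C(x)=0$ otherwise. This compressor is $\alpha$-contractive.

The largest coordinate index seen by the server grows by at most one in each round that is uncompressed or has a successful coin. It does not grow in any other round. For small $c_1$ there are at most $d/2$ uncompressed rounds, so the expected final index is at most $\alpha M+d/2$.

If the final index is below $d$, then $\|\nabla f(\hat x)\|>4\varepsilon$. By Markov's inequality, this has probability at most $1/16$. Hence $\alpha M+d/2\ge15d/16$, that is, $M\ge7d/(16\alpha)$. ∎
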